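# A NOTE ON THE STATIONARY BOOTSTRAP'S TAILS

Claude

*Autonomous unpublished manuscript*

The stationary bootstrap and the nonoverlapping block bootstrap estimate the variance of a sample mean equally well, to first order. This note determines how far into the bootstrap distribution that agreement extends. The setting is a short-memory linear process whose innovations have an exponential moment, with block size $\ell$ satisfying $n^{1/3}=O(\ell)$ and $\ell=o(n/\log n)$. For the $k$th cumulant, the asymptotic variances of the two methods are in the ratio $k!/2^{k-1}$. For log tail probabilities at $a\sqrt{n/\ell}\to\infty$ standard deviations, the two errors have the same normal limit if $a\to0$, but not if $a$ is fixed. For $a>\sqrt2$, the error of the stationary bootstrap has a larger order and a *stable* limit of index $1+2/a^2$, even for Gaussian data, while the error with fixed blocks remains normal.

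**1. Introduction.** The stationary bootstrap (SB) of Politis and Romano [16] resamples blocks of geometrically distributed length with mean $\ell$. The nonoverlapping block bootstrap (NBB) of Carlstein [3] and the circular block bootstrap (CBB) of [15] use a fixed length $\ell$. Lahiri [12] compared these methods as estimators of $n\operatorname{Var}(\bar X_n)$ and concluded that random lengths inflate the variance. Nordman [13] corrected the calculation and proved that

$$\lim_{n\to\infty}\frac{\operatorname{Var}(\hat\sigma^2_{\ell,SB})}{\operatorname{Var}(\hat\sigma^2_{\ell,NBB})}=1. \tag{1}$$

The leading biases agree as well. A bootstrap estimates a whole distribution, however, and (1) concerns one moment of it. Are the SB and the NBB equally accurate for the rest?

We answer this question for the unstudentized mean of a linear process, under conditions A.1–A.3 below. For the $k$th cumulant, the ratio of asymptotic variances is $k!/2^{k-1}$. It equals $1$ for the variance, $3/2$ for the third cumulant and $3$ for the fourth.

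The factorial growth of this ratio produces a phase transition in the tails. Let $m=n/\ell$, and consider the error in the logarithm of a bootstrap tail probability at $a\sqrt m$ standard deviations, with $a>0$ fixed. For the NBB, this error is asymptotically normal with variance $m(e^{a^2}-1-a^2)$. For the SB, the variance is $ma^4/(2-a^2)$ as long as $a^2<2$. When $a^2>2$, the SB error has the larger order $m^{a^2/(a^2+2)}$ and its limit is a totally skewed stable law. Random block lengths therefore carry a cost that (1) does not detect.

Relative errors of bootstrap tail probabilities have been studied for independent data by Hall [6] and Jing, Feuerverger and Robinson [9], for autoregressions by Field and Robinson [5], and for the block bootstrap by Jing [8]. Hall, Horowitz and Jing [7] treat fixed-length block estimators of a distribution function at a fixed argument. We know of no earlier limit law for the error of SB tail probabilities or higher cumulants. The fixed-length cases below are considerably easier and are included for comparison.

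Stable laws are known to arise in empirical moment generating functions; see Ben Arous, Bogachev and Molchanov [1] and Rohwer, Angeletti and Touchette [17]. With $m$ independent Gaussian blocks, that phenomenon requires $a^2$ to grow like $\log m$. The SB transition occurs at a finite $a$, by a mechanism closer to that of Kesten, Kozlov and Spitzer [10] for random walks in random environments. Averaging over the block length creates the exponential functional of Brownian motion studied by Dufresne [4], which has a power tail.

Section 2 describes the estimators and states their limit laws. Section 3 derives these from a general result on the bootstrap cumulant generating function, which is proved in Section 4.

## 2. Large sample errors in cumulants and tails.

2.1. *Bootstrap estimators.* Extend the data $X_1,\ldots,X_n$ periodically. The SB concatenates independent blocks with uniform starting points and independent lengths, where length $k\ge1$ has probability $pq^{k-1}$ for $p=1/\ell$ and $q=1-p$. The first $n$ values form the resample $X_1^*,\ldots,X_n^*$. The CBB concatenates $m=n/\ell$ independent blocks of length $\ell$ with uniform starting points. The NBB draws $m$ times with replacement from the $m$ disjoint blocks of length $\ell$.

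Put $S_n=\sum_{t=1}^nX_t$ and $S_n^*=\sum_{t=1}^nX_t^*$, and let $\mathrm P_*$ and $\mathrm E_*$ refer to resampling given the data. All three methods have $\mathrm E_*S_n^*=S_n$. Let $n\kappa_{k,n}$ be the $k$th cumulant of $S_n$, and $n\hat\kappa_{k,n}$ the $k$th conditional cumulant of $S_n^*$. Thus $\hat\kappa_{2,n}$ is the variance estimator in (1). The error in a tail probability is measured by

$$D_n(x)=\log\frac{\mathrm P_*(S_n^*-S_n>x\sqrt n)}{\mathrm P(S_n-\mathrm ES_n>x\sqrt n)}.$$

2.2. *Limit laws.* We use the following assumptions.

A.1: $X_t=\mu+\sum_{j\ge0}\psi_j\varepsilon_{t-j}$, where $\sum_j j|\psi_j|<\infty$ and $\sigma\equiv|\sum_j\psi_j|>0$.

A.2: The $\varepsilon_t$ are i.i.d. with mean $0$ and variance $1$, and $\mathrm Ee^{c|\varepsilon_0|}<\infty$ for some $c>0$.

A.3: $\ell$ is an integer with $n^{1/3}=O(\ell)$ and $\ell\log n/n\to0$. For the NBB and CBB, $\ell$ divides $n$.

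Condition A.3 includes the order $n^{1/3}$ that is optimal for variance estimation, and it implies $m/\ell=O(\sqrt m)$. Let $G=\sum_{k\in\mathbb Z}|k|\operatorname{Cov}(X_0,X_k)$. Define $v_k$ and $V(y)=\sum_{k\ge2}v_ky^k$ as follows.

| Method | $v_k$ | $V(y)$ |
|---|---|---|
| SB | $2^{1-k}$ | $y^2/(2-y)$ for $-2<y<2$ |
| NBB | $1/k!$ | $e^y-1-y$ |
| CBB | $2/(k+1)!$ | $2(e^y-1-y-y^2/2)/y$ |

THEOREM 1. *Under* A.1–A.3, *for each method and each fixed $K\ge2$, the variables*

$$\frac{\sqrt m}{\sigma^k\ell^{k/2-1}}\Big(\hat\kappa_{k,n}-\kappa_{k,n}+\frac G\ell\,1_{\{k=2\}}\Big),\qquad k=2,\ldots,K,$$

*converge jointly in distribution to independent centered normal variables with variances $(k!)^2v_k$.*

For $k=2$, these variances are the known constants $2$, $2$ and $4/3$ of [12, 13]. For $1<\alpha<2$, let $Z_\alpha$ be the mean zero stable variable, totally skewed to the right, defined by

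$$\mathrm Ee^{-\lambda Z_\alpha}=\exp(C_\alpha\lambda^\alpha)\quad(\operatorname{Re}\lambda\ge0),\qquad C_\alpha=\frac{(\alpha-1)^{2\alpha-2}\,\Gamma(2-\alpha)}{\Gamma(\alpha)^2}.$$

THEOREM 2. *Assume* A.1–A.3. *Let $x_n=\sigma a_n\sqrt m\to\infty$ with $a_n\to a\in[0,\infty)$.*

(i) *For the NBB and CBB, and for the SB if $a^2<2$,*

$$\frac{D_n(x_n)+a_n^2Gm/(2\sigma^2\ell)}{\sqrt{mV(a_n^2)}}\ \xrightarrow{d}\ N(0,1).$$

*Suppose next that $a_n=a+O(m^{-\gamma})$ for some $\gamma>0$.*

(ii) *For the SB with $a^2=2$, $\;D_n(x_n)/\sqrt{m\log m}\xrightarrow{d}N(0,1)$.*

(iii) *For the SB with $a^2>2$ and $\alpha=1+2/a^2$, $\;D_n(x_n)/m^{1/\alpha}\xrightarrow{d}Z_\alpha$.*

REMARK 1. Since $V(y)\sim v_2y^2$ as $y\to0$, the SB and NBB remain tied whenever $x_n\to\infty$ and $x_n=o(\sqrt m)$. Within this range, the ratio of the bootstrap and true tail probabilities tends to one in probability if and only if $x_n=o(m^{1/4})$. The tie fails for $a>0$, because $2^{1-k}>1/k!$ for all $k\ge3$. In that case the true probability is $\exp\{-a^2m/2+o(m)\}$, so the transition occurs at probabilities $e^{-m+o(m)}$.

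REMARK 2. For the SB and CBB, $V(y)=y^2\int_0^\infty w(t)^2e^{yt}\,dt$, where $w(t)=e^{-t}$ and $w(t)=(1-t)_+$ are the respective lag windows. For the NBB, $w(t)^2$ is replaced by $(1-t)_+$. The integral at $y=0$ corresponds to the sum of squared lag weights in Theorem 2 of [13], and (1) reflects the equal areas under $e^{-2t}$ and $(1-t)_+$. Tail probabilities weight the same curves exponentially.

REMARK 3. The stable limit has $\mathrm P(Z_\alpha<0)=1/\alpha$; see [20]. In case (iii), the SB therefore understates the tail probability with limiting probability $a^2/(a^2+2)>1/2$, whatever the sign of $G$.

REMARK 4. Changing the constant in the block size does not restore the tie. Let $G\ne0$, $x_n=\sigma tn^{1/3}$ and $\ell\sim\lambda n^{1/3}$. In case (i), the limit law of $n^{-1/3}D_n(x_n)$ has second moment

$$R(\lambda)=\frac{t^4G^2}{4\sigma^4\lambda^2}+\frac{V(t^2\lambda)}{\lambda},$$

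where the SB requires $\lambda<2/t^2$. The efficiency $\min R_{NBB}/\min R_{SB}$ is below one for every $t>0$. It tends to zero as $t\to\infty$. Indeed, $R_{SB}\ge t^8G^2/(16\sigma^4)$, whereas $R_{NBB}(K/t^2)\sim t^8G^2/(4\sigma^4K^2)$ for every fixed $K$.

**3. A general result for generating functions.** We may and do assume that $\mu=0$ and $\sum_j\psi_j=1$. Write $\theta=z/\sqrt\ell$ and, for real $z$, define

$$\Delta_n(z)=\log\mathrm E_*e^{\theta(S_n^*-S_n)}-\log\mathrm Ee^{\theta S_n}.$$

THEOREM 3. *Assume* A.1–A.3.

(i) *Fix $a\in\mathbb R$ and $s\in(1,2]$, with $(s-1)a^2<2$ for the SB. There is $\rho>0$ such that, with probability tending to one, $\Delta_n$ extends analytically to $|z-a|<\rho$, and $\sup_{|z-a|<\rho}|\Delta_n(z)|=O_p(m^{1/s})$.*

(ii) *Fix real $z_1,\ldots,z_d$, with all $z_i^2<2$ for the SB. The variables $m^{-1/2}\{\Delta_n(z_i)+z_i^2Gm/(2\ell)\}$ converge jointly to a centered normal vector with covariances $V(z_iz_j)$.*

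(iii) *For the SB, $\Delta_n(a)/\sqrt{m\log m}\xrightarrow{d}N(0,1)$ if $a=\sqrt2$, and $\Delta_n(a)/m^{1/\alpha}\xrightarrow{d}Z_\alpha$ if $a>\sqrt2$ and $\alpha=1+2/a^2$.*

PROOF OF THEOREM 1. Put $g_n(z)=m^{-1/2}\{\Delta_n(z)+z^2Gm/(2\ell)\}$. By Theorem 3(i) with $a=0$, $s=2$ and Montel's theorem, the $g_n$ are tight as analytic functions on a small disc about zero. By Theorem 3(ii), their finite-dimensional distributions on the real diameter converge to those of

$$g(z)=\sum_{k\ge2}\sqrt{v_k}\,\zeta_kz^k,\qquad \zeta_k\ \text{i.i.d. }N(0,1).$$

These distributions determine the law of a random analytic function. Hence $g_n\xrightarrow{d}g$, and the Taylor coefficients converge jointly. For $k\ge2$, the coefficient of $z^k$ in $\Delta_n$ is $m\ell^{1-k/2}(\hat\kappa_{k,n}-\kappa_{k,n})/k!$. □

To pass to tail probabilities, we use a form of Cramér's tilting argument (cf. [18]). Let $\Psi(t)=\int_0^\infty e^{-ty}\,d\Phi(y)$, with $\Phi$ the standard normal distribution function. Since $\Psi(t)$ decreases and $t\Psi(t)$ increases,

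$$|\log\Psi(t)-\log\Psi(t')|\le|\log(t/t')|,\qquad t,t'>0. \tag{2}$$

LEMMA 1. *Let $a_n\to a\ge0$ and $a_n\sqrt m\to\infty$. Suppose $\mathrm EW_n=0$ and $\mathrm Ee^{zW_n}=e^{mh_n(z)}$ for $|z-a|<\rho$, where $h_n$ is analytic, real for real $z$, and converges uniformly to $z^2/2$. Then, for large $n$, the equation $h_n'(z)=a_n$ has a real root $z_n\sim a_n$, and*

$$\log\mathrm P(W_n>a_nm)=m\{h_n(z_n)-a_nz_n\}+\log\Psi\big(z_n\sqrt{mh_n''(z_n)}\big)+O(a_n).$$

*The implied constant depends only on $a$ and $\rho$.*

PROOF. The derivatives of $h_n$ converge locally uniformly, and $h_n'(0)=0$ if $a=0$. This gives $z_n$. Put $b_n^2=mh_n''(z_n)$, and let $F$ be the distribution function of $(W_n-a_nm)/b_n$ after tilting by $e^{z_nW_n}$. Its log characteristic function is $-t^2/2+O(|t|^3/\sqrt m)$ for $|t|\le c\sqrt m$. Esseen's smoothing inequality gives $\sup|F-\Phi|=O(m^{-1/2})$. Now

$$\mathrm P(W_n>a_nm)=e^{m\{h_n(z_n)-a_nz_n\}}\int_{(0,\infty)}e^{-z_nb_ny}\,dF(y).$$

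The integral is $\Psi(z_nb_n)+O(m^{-1/2})$, and $\Psi(z_nb_n)$ has exact order $1/(a_n\sqrt m)$. This proves the lemma for $a=0$, and the upper bound for $a>0$. For the remaining lower bound, $F(K/b_n)-F(0)\ge m^{-1/2}$ if $K$ is a large constant, so the integral is at least $e^{-z_nK}m^{-1/2}$. □

PROOF OF THEOREM 2. Take $s=2$ in case (i). In cases (ii) and (iii), put $\alpha=1+2/a^2$ and take $s<\alpha$ so close to $\alpha$ that

$$m^{1/s}(m^{-\gamma}+\ell^{-1/2})+m^{2/s-1}=o(m^{1/\alpha}). \tag{3}$$

This is possible because $\ell^{-1/2}=O(m^{-1/4})$ and $\alpha>1$.

Apply Lemma 1 to $S_n/\sqrt\ell$, for which $h_n(z)=z^2/2+O(\ell^{-1/2})$ by (5) below. By Theorem 3(i), it also applies conditionally, with probability tending to one, to $(S_n^*-S_n)/\sqrt\ell$ with $h_n^*=h_n+\Delta_n/m$. Denote the two roots by $z_n$ and $z_n^*$.

We have $h_n^{*\prime\prime}\ge1/2$ near $a$ and $h_n^{*\prime}(z_n)-a_n=\Delta_n'(z_n)/m$. Thus $|z_n^*-z_n|\le2|\Delta_n'(z_n)|/m$, and the values of $m\{h_n^*(z)-a_nz\}$ at the two roots differ by at most $\Delta_n'(z_n)^2/m$. Cauchy's estimates give $\Delta_n'(z_n)=O_p(a_nm^{1/s})$, where we use $\Delta_n'(0)=0$ if $a=0$. They also show that the two arguments of $\Psi$ have ratio $1+O_p(m^{1/s-1})$. By (2),

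$$D_n(x_n)=\Delta_n(z_n)+O_p(a_n^2m^{2/s-1}+m^{1/s-1}+a_n). \tag{4}$$

If $a>0$, then $\Delta_n(z_n)=\Delta_n(a)+O_p(|z_n-a|m^{1/s})$ and $z_n=a_n+O(\ell^{-1/2})$. The assertions follow from (3), (4) and Theorem 3(ii)–(iii).

If $a=0$, the remainder in (4) is $o_p(a_n^2\sqrt m)$ because $a_n\sqrt m\to\infty$. Also,

$$\Delta_n(z_n)=\tfrac12z_n^2m(\hat\kappa_{2,n}-\kappa_{2,n})+O_p(a_n^3\sqrt m).$$

Theorem 1 and $V(a_n^2)\sim v_2a_n^4$ complete the proof. □

**4. Proof of Theorem 3.** Fix $a$ and $s$ as in part (i). Below, $n$ is large, $z$ ranges over a bounded subset of $\mathbb C$, and $\|\cdot\|_r$ is the $L^r$ norm. Constants $C$ do not depend on $n$, $z$, or the position and length of a block.

4.1. *Moment bounds.* Let $\Lambda(\theta)=\log\mathrm Ee^{\theta\varepsilon_0}=\theta^2/2+O(|\theta|^3)$. For a set $A$ of $k$ integers forming at most two intervals, put

$$\xi(A)=\exp\Big\{\theta\sum_{t\in A}X_t-k\Lambda(\theta)\Big\}.$$

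Here $\sum_{t\in A}X_t=\sum_tc_t\varepsilon_t$, with $|c_t|\le C$ and $\sum_t|c_t-1_A(t)|\le4\sum_jj|\psi_j|$. The function $c\mapsto\Lambda(\theta c)-\theta^2c^2/2$ has derivative $O(|\theta|^3)$ on bounded sets. Hence

$$\log\mathrm E\xi(A)=\frac{\theta^2}2\Big(\sum_tc_t^2-k\Big)+O(|\theta|^3)=O(1/\ell). \tag{5}$$

For an interval, $\sum_tc_t^2-k=\operatorname{Var}(S_k)-k\to-G$ as $k\to\infty$.

Applying (5) at $s'\operatorname{Re}\theta$ gives, for fixed $s'>1$,

$$\|\xi(A)\|_{s'}\le C\exp\Big[\frac k{2\ell}\big\{(s'-1)(\operatorname{Re}z)^2+(\operatorname{Im}z)^2+O(\ell^{-1/2})\big\}\Big].$$

For the SB we have $(s-1)a^2<2$, so we can fix $s'>s$ and small $\rho,\eta>0$ such that

$$\|\xi(A)\|_{s'}\le Ce^{(1-3\eta)k/\ell},\qquad|z-a|\le2\rho. \tag{6}$$

For the other two methods only $k=\ell$ is needed, and (6) then holds for every $a$.

Let $\nu$ be Lebesgue measure on $[0,m)$ for the SB and CBB, and counting measure on $\{0,\ldots,m-1\}$ for the NBB. Let $A_{u,k}=\{\lfloor u\ell\rfloor+1,\ldots,\lfloor u\ell\rfloor+k\}$, and let $A^\circ_{u,k}\subset\{1,\ldots,n\}$ be its reduction modulo $n$. For $k\le n$, define

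$$d_k(z)=\frac1m\int\xi(A^\circ_{u,k})\,\nu(du)-1.$$

Thus $1+d_k$ is the conditional mean of $\xi$ over a resampled block of length $k$.

We next truncate the linear process. Delete the coefficients $\psi_j$, $j>\ell$, and add their sum to $\psi_0$. Let $\tilde\xi_{u,k}$ be the resulting version of $\xi(A_{u,k})$; it also satisfies (6). The coefficients change by $o(1/\ell)$ in total, so the exponent changes by $o(1/\ell)\sqrt{k/\ell}$ in each $L^r$. Use Hölder's inequality with

$$|e^w-e^{w'}|\le|w-w'|\,(|e^w|+|e^{w'}|), \tag{7}$$

and note that the wrapped blocks have $\nu$-measure at most $k/\ell$. This gives

$$md_k=m\{\mathrm E\xi(A_{0,k})-1\}+\int(\tilde\xi_{u,k}-\mathrm E\tilde\xi_{u,k})\,\nu(du)+R_k, \tag{8}$$

where, uniformly in $k$,

$$\|R_k\|_s\le\{C+o(m/\ell)\}(1+k/\ell)e^{(1-3\eta)k/\ell}.$$

Call $(\varepsilon_t:(j-1)\ell<t\le j\ell)$ the $j$th cell. If $U_u$ is centered and depends only on cells $j$ with $|j-u|\le r$, where $r\ge1$, then

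$$\Big\|\int U_u\,\nu(du)\Big\|_s\le Crm^{1/s}\sup_u\|U_u\|_s. \tag{9}$$

To see this, cut the integral into unit intervals and sort these into $O(r)$ classes of independent terms. To the real and imaginary parts in each class, apply the von Bahr–Esseen inequality [19]: $\mathrm E|\sum_iT_i|^s\le2\sum_i\mathrm E|T_i|^s$ for independent centered $T_i$ and $1\le s\le2$.

Combining (5), (6), (8) and (9), we obtain

$$\|d_k(z)\|_s\le Cm^{1/s-1}(1+k/\ell)e^{(1-3\eta)k/\ell},\qquad|z-a|\le2\rho.$$

By Cauchy's formula and Minkowski's inequality, the same bound holds for $\bar d_k=\sup_{|z-a|\le\rho}|d_k(z)|$. For the SB, define

$$L(z)=\sum_{k=1}^npq^{k-1}d_k(z),\qquad\delta=\sum_{k=1}^npq^{k-1}e^{\eta k/\ell}\bar d_k.$$

For the NBB and CBB, let $L=d_\ell$ and $\delta=\bar d_\ell$. In every case, $|L(z)|\le\delta=O_p(m^{1/s-1})$ for $|z-a|\le\rho$.

4.2. *A renewal equation.* We show that, when $\delta$ is below a small constant,

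$$\log\mathrm E_*e^{\theta S_n^*-n\Lambda(\theta)}=mL(z)+O(m\delta^2+1),\qquad|z-a|\le\rho. \tag{10}$$

For the NBB and CBB, the expectation is $(1+d_\ell)^m$ and (10) is immediate.

For the SB, let $M_j=\mathrm E_*\exp\{\theta\sum_{t\le j}X_t^*-j\Lambda(\theta)\}$. Conditioning on the length of the first block gives

$$M_j=\sum_{k=1}^{j-1}pq^{k-1}(1+d_k)M_{j-k}+q^{j-1}(1+d_j),\qquad1\le j\le n.$$

Set $d_k=0$ for $k>n$ and define $M_j$ for $j>n$ by the same recursion. With $H(w)=\sum_kpq^{k-1}d_kw^k$, summation yields

$$1+p\sum_{j\ge1}M_jw^j=\frac{1-qw}{Q(w)},\qquad Q(w)=1-w-(1-qw)H(w).$$

For $|w|\le e^{\eta p}$, we have $|H(w)|\le\delta$ and $|1-qw|\le|1-w|+p$. On the boundary circle, $|1-w|\ge\eta p$, so $|(1-qw)H(w)|\le|1-w|/2$ when $\delta$ is small. Hence $|(1-qw)/Q(w)|\le C$ on that circle. By Rouché's theorem, $Q$ has exactly one zero $w_0$ inside it, and this zero is simple.

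The equation $Q(w_0)=0$ gives $|1-w_0|\le2p\delta$. Cauchy's estimate gives $|H'(w)|\le C\delta/p$ for $|w-1|\le\eta p/2$. Since $H(1)=L(z)$, it follows that

$$1-qw_0=p\{1+O(\delta)\},\qquad1-w_0=pL(z)+O(p\delta^2),\qquad Q'(w_0)=-1+O(\delta).$$

By the residue theorem,

$$M_n=\{1+O(\delta)\}w_0^{-n}+O(\ell e^{-\eta m})=\{1+O(\delta)+o(1)\}w_0^{-n}.$$

The last step uses $|w_0|^n\le e^{2m\delta}\le e^{\eta m/2}$ and $m/\log n\to\infty$. In particular, $M_n\ne0$. With principal logarithms, $-n\log w_0+\log(M_nw_0^n)$ is continuous in $z$ and real for real $z$. It is therefore the analytic branch of $\log M_n$, and (10) follows.

From (5) and (10),

$$\Delta_n(z)=mL(z)-\theta S_n+O_p(m^{2/s-1}) \tag{11}$$

uniformly for $|z-a|\le\rho$. Since $S_n/\sqrt\ell=O_p(\sqrt m)$, this proves Theorem 3(i).

4.3. *Brownian approximation.* Now take $z=a$. Under A.2, the theorem of Komlós, Major and Tusnády [11] couples the first $\ell$ partial sums of the $\varepsilon_t$ with a Brownian motion so that the maximal difference exceeds $C\log\ell+y$ with probability at most $Ce^{-cy}$. Apply this independently in each cell and rescale. We obtain a two-sided standard Brownian motion $B$ such that, for every $r$,

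$$\Big\|\sup_{0\le u\le1}\Big|\ell^{-1/2}\sum_{1\le t\le u\ell}\varepsilon_{(j-1)\ell+t}-(B_{j-1+u}-B_{j-1})\Big|\,\Big\|_r=O(\ell^{-1/4}).$$

The cells remain i.i.d. when the Brownian increments on $[j-1,j]$ are added to the $j$th cell, so (9) remains valid. The errors over complete cells are independent and centered. Hence $\theta S_n=aB_m+o_p(\sqrt m)$.

Let $\mathcal E(u,t)=\exp\{a(B_{u+t}-B_u)-a^2t/2\}$, where $t>0$ for the SB and $t=1$ otherwise. It has mean one and $\|\mathcal E(u,t)\|_{s'}\le Ce^{(1-3\eta)t}$. For $k=\lceil t\ell\rceil$, the exponents of $\mathcal E(u,t)$ and $\tilde\xi_{u,k}$ differ by $O\{(1+t)\ell^{-1/4}\}$ in each $L^r$. This follows from the coupling, the bound on $\sum_t|c_t-1_A(t)|$ and the expansion of $\Lambda$. By (6), (7) and (9),

$$\Big\|\int\big[\tilde\xi_{u,k}-\mathrm E\tilde\xi_{u,k}-\{\mathcal E(u,t)-1\}\big]\,\nu(du)\Big\|_s\le C\ell^{-1/4}m^{1/s}(1+t)^2e^{(1-3\eta)t}. \tag{12}$$

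For the SB, $L(a)=\int_0^mq^{\lceil t\ell\rceil-1}d_{\lceil t\ell\rceil}(a)\,dt$ and

$$|q^{\lceil t\ell\rceil-1}-e^{-t}|\le C(1+t)e^{-t}/\ell.$$

Insert (8) and (12) into $mL(a)$. By (5), the first term of (8) contributes $-a^2Gm/(2\ell)+o(m/\ell)$ for each method. The terms $R_k$ contribute $o_p(\sqrt m)$. For the SB, changing the weight to $e^{-t}$ costs $O_p(m^{1/s}/\ell)$, and extending the Brownian integral from $t\le m$ to all $t>0$ costs $O_p(me^{-3\eta m})$. Thus (11) becomes

$$\Delta_n(a)=-\frac{a^2Gm}{2\ell}+J_m(a)+O_p(\ell^{-1/4}m^{1/s}+m^{2/s-1})+o_p(\sqrt m), \tag{13}$$

where

$$J_m(a)=\iint\{\mathcal E(u,t)-1\}\,\nu(du)\,\tau(dt)-aB_m.$$

Here $\tau$ is the standard exponential law for the SB and the unit mass at $1$ otherwise.

For Theorem 3(ii), take $s=2$, so that the remainder in (13) is $o_p(\sqrt m)$. The same $B$ serves for all the $z_i$. For Theorem 3(iii), take $s$ slightly below $\alpha=1+2/a^2$. Since $\ell^{-1/4}=O(m^{-1/8})$, everything on the right of (13) except $J_m(a)$ is then $O_p(\sqrt m)+o_p(m^{1/\alpha})$. It remains to find the limits of $J_m$.

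4.4. *Normal limits.* Put $U_u(a)=\mathcal E(u,1)-1-a(B_{u+1}-B_u)$. Then

$$\mathrm E\,U_0(a)U_u(a')=e^{aa'y}-1-aa'y,\qquad y=(1-|u|)_+.$$

For the NBB, $J_m(a)=\sum_{j=0}^{m-1}U_j(a)$. For the CBB, $J_m(a)=\int_0^mU_u(a)\,du+O_p(1)$. The central limit theorem for finitely dependent stationary sequences gives Theorem 3(ii) for both methods.

For the SB, define the stationary ergodic process

$$Y_v=\int_0^\infty e^{-t}\mathcal E(v-t,t)\,dt,\qquad\text{which satisfies}\qquad dY_v=(1-Y_v)\,dv+aY_v\,dB_v.$$

Indexing blocks by their right endpoints instead of their left endpoints introduces two nonnegative boundary terms, each of mean at most one. Therefore

$$J_m(a)=\int_0^m(Y_v-1)\,dv-aB_m+O_p(1)=a\int_0^m(Y_v-1)\,dB_v+O_p(1). \tag{14}$$

If $Y'$ corresponds to $a'$ and $a^2,a'^2<2$, then

$$\mathrm EY_0Y_0'=\int_0^\infty\!\!\int_0^\infty e^{-t-t'+aa'\min(t,t')}\,dt\,dt'=\frac2{2-aa'}.$$

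By the ergodic theorem, the covariation of the two martingales in (14), divided by $m$, tends to $aa'\{2/(2-aa')-1\}=V(aa')$. The martingale central limit theorem completes the proof of Theorem 3(ii).

4.5. *Critical and stable limits.* Let $a^2\ge2$ and $\beta=2/a^2=\alpha-1$. Put $b_m=m^{1/\alpha}$ if $\alpha<2$ and $b_m=\sqrt{m\log m}$ if $\alpha=2$. By (14), it suffices to treat $I_m=\int_0^m(Y_v-1)\,dv$. Stable limits for additive functionals of diffusions are known in general; see Béthencourt [2]. We give a direct argument that also produces the constants.

Dufresne's identity [4] states that, for $\kappa>0$, the integral $\int_0^\infty e^{aB_t-\kappa t}\,dt$ has the law of $2/a^2$ divided by a standard gamma variable of shape $2\kappa/a^2$. For $Y_0$, we have $\kappa=1+a^2/2$ and the shape is $\alpha$. Consequently, $\mathrm EY_0^{\alpha-1}=\beta^{\alpha-1}/\Gamma(\alpha)$ and

$$\phi(\lambda)\equiv\mathrm Ee^{-\lambda Y_0}=\frac{2(\beta\lambda)^{\alpha/2}}{\Gamma(\alpha)}K_\alpha(2\sqrt{\beta\lambda}),$$

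where $K_\alpha$ is the modified Bessel function. We use its standard properties ([14], Chapter 10). It has no zeros in the right half-plane, so $\phi$ extends to a zero-free analytic function on $\mathbb C\setminus(-\infty,0]$. The recurrence relations give

$$\frac{a^2}2\lambda\phi''=\phi+\phi',\qquad\chi(\lambda)\equiv1+\frac{\phi'(\lambda)}{\phi(\lambda)}=\frac{K_{2-\alpha}(2\sqrt{\beta\lambda})}{K_\alpha(2\sqrt{\beta\lambda})}. \tag{15}$$

Along the imaginary axis, $|\phi|\le1$ and $\chi\to1$ at infinity. As $\lambda\to0$ along that axis,

$$\chi(\lambda)\sim\frac{\Gamma(2-\alpha)}{\Gamma(\alpha)}(\beta\lambda)^{\alpha-1}\quad(\alpha<2),\qquad\chi(\lambda)\sim\lambda\log\frac1{|\lambda|}\quad(\alpha=2). \tag{16}$$

Fix a nonzero imaginary $\omega$ and set $\lambda=\omega/b_m$. If $\alpha<2$, then $|\chi(\lambda Y_0)|\le C|\lambda|^{\alpha-1}Y_0^{\alpha-1}$. If $\alpha=2$, then $|\chi(\lambda Y_0)|\le C|\lambda|\log(1/|\lambda|)(1+Y_0)$. Dominated convergence, (16) and the ergodic theorem yield

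$$\lambda\int_0^m\chi(\lambda Y_v)\,dv\ \xrightarrow{p}\ \Omega\equiv\begin{cases}C_\alpha\omega^\alpha,&\alpha<2,\\ \omega^2/2,&\alpha=2.\end{cases} \tag{17}$$

For the same reasons, $|\lambda|\int_0^m|\chi(\lambda Y_v)|\,dv\xrightarrow{p}|\Omega|$.

By Itô's formula and (15),

$$N_t=\phi(\lambda Y_t)\exp\Big\{-\lambda I_t-\lambda\int_0^t\chi(\lambda Y_v)\,dv\Big\}$$

is a local martingale. Stop it when $|\lambda|\int_0^t|\chi(\lambda Y_v)|\,dv$ reaches $|\Omega|+1$. Since $\lambda$ is imaginary, the stopped process is bounded by $e^{|\Omega|+1}$, so its expectation at time $m$ is $\mathrm E\phi(\lambda Y_0)\to1$. With probability tending to one, it has not stopped by time $m$. Also $\phi(\lambda Y_m)\xrightarrow{p}1$ by stationarity. Bounded convergence and (17) now give

$$\mathrm Ee^{-\omega I_m/b_m}\to e^\Omega.$$

Lévy's continuity theorem proves Theorem 3(iii). □

## REFERENCES

[1] Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* **132** 579–612.

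[2] Béthencourt, L. (2021). Stable limit theorems for additive functionals of one-dimensional diffusion processes. arXiv:2104.06027.

[3] Carlstein, E. (1986). The use of subseries values for estimating the variance of a general statistic from a stationary sequence. *Ann. Statist.* **14** 1171–1179.

[4] Dufresne, D. (1990). The distribution of a perpetuity, with applications to risk theory and pension funding. *Scand. Actuar. J.* 39–79.

[5] Field, C. and Robinson, J. (2013). Relative errors for bootstrap approximations of the serial correlation coefficient. *Ann. Statist.* **41** 1035–1053.

[6] Hall, P. (1990). On the relative performance of bootstrap and Edgeworth approximations of a distribution function. *J. Multivariate Anal.* **35** 108–129.

[7] Hall, P., Horowitz, J. L. and Jing, B.-Y. (1995). On blocking rules for the bootstrap with dependent data. *Biometrika* **82** 561–574.

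[8] Jing, B.-Y. (1997). On the relative performance of the block bootstrap for dependent data. *Comm. Statist. Theory Methods* **26** 1313–1328.

[9] Jing, B.-Y., Feuerverger, A. and Robinson, J. (1994). On the bootstrap saddlepoint approximations. *Biometrika* **81** 211–215.

[10] Kesten, H., Kozlov, M. V. and Spitzer, F. (1975). A limit law for random walk in a random environment. *Compositio Math.* **30** 145–168.

[11] Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* **34** 33–58.

[12] Lahiri, S. N. (1999). Theoretical comparisons of block bootstrap methods. *Ann. Statist.* **27** 386–404.

[13] Nordman, D. J. (2009). A note on the stationary bootstrap's variance. *Ann. Statist.* **37** 359–370.

[14] Olver, F. W. J., Lozier, D. W., Boisvert, R. F. and Clark, C. W., eds. (2010). *NIST Handbook of Mathematical Functions.* Cambridge Univ. Press.

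[15] Politis, D. N. and Romano, J. P. (1992). A circular block-resampling procedure for stationary data. In *Exploring the Limits of Bootstrap* 263–270. Wiley, New York.

[16] Politis, D. N. and Romano, J. P. (1994). The stationary bootstrap. *J. Amer. Statist. Assoc.* **89** 1303–1313.

[17] Rohwer, C. M., Angeletti, F. and Touchette, H. (2015). Convergence of large deviation estimators. *Phys. Rev. E* **92** 052104.

[18] Statulevičius, V. A. (1966). On large deviations. *Z. Wahrsch. Verw. Gebiete* **6** 133–144.

[19] von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36** 299–303.

[20] Zolotarev, V. M. (1986). *One-Dimensional Stable Distributions.* Amer. Math. Soc., Providence, RI.
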